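# Extended Inverse Optimal Control and Topological Entropy, with an Application to Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which systems $x^+=f(x)$, with $f$ a continuous self-map of a compact subset of $\mathbb R^n$, can be modeled by one strictly convex, time-invariant optimal control problem with infinite horizon and discount factor $\delta\in(0,1)$. The initial state is lifted continuously into the interior of the domain of the value function. The resulting optimal trajectories must be uniformly bounded, and a fixed linear map must send them to the trajectories of $f$. For every $\delta$, such a model exists if and only if the topological entropy $h(f)$ is finite. Its least state dimension is $2h(f)/\log(1/\delta)$ up to an additive error of at most $5n+3$. The costs we construct are in general neither quadratic nor polyhedral. We apply the result to piecewise affine systems and to the optimality of given control laws.

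## I. INTRODUCTION

A time-invariant convex optimal control problem with infinite horizon can be written as

$$V(z):=\inf\ \sum_{k=0}^\infty \delta^kJ(z_k,z_{k+1})\quad\text{s.t.}\quad z_0=z,\quad (z_k,z_{k+1})\in\Gamma\ \ \forall k, \tag{1}$$

where $J$ is a convex stage cost and the convex set $\Gamma$ collects linear dynamics and any constraints. The inverse problem, which goes back to Kalman [1], starts from given dynamics and asks for data that make them optimal.

For a single time step this question is well understood. Every continuous control law solves a parametric convex program [2]. Hempel, Goulart and Lygeros [3] introduced an *extended* inverse problem, in which the given function need only be a linear image of the solution. They solved it for differences of convex functions with at most $2n$ decision variables, and proposed to regard hybrid systems as *optimizing processes*. Later work includes [4], [5]. In these models a separate problem is solved at each time step. It is a different matter whether entire trajectories solve one problem of the form (1).

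Without auxiliary variables, this has been studied in mathematical economics. Every $C^2$ map of a compact convex set [6], and indeed every Lipschitz map [7], is an optimal policy if $\delta$ is small enough. In the other direction, Montrucchio and Sorger [8] showed under regularity assumptions that the topological entropy of an optimal policy is at most the state dimension times $\log(1/\delta)$; see also [9]. These results do not say what becomes possible at a prescribed $\delta$ when auxiliary states are allowed.

In this paper we solve the extended inverse problem for (1). For continuous systems on compact sets, and models as in Problem 1 below, we show that entropy is the only obstruction. It also determines the number of states that are needed, up to an additive term that depends only on $n$. No Lipschitz, smoothness or invertibility assumption is made. The lower bound is a short variant of the inequality in [8]. Our contribution is the matching construction for every system.

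The main step is a converse to Kushnirenko's inequality, which bounds the entropy of a Lipschitz map by the dimension times the logarithm of the Lipschitz constant [10, Thm. 3.2.9]. The closest earlier result we know of is [11], where abstract metrics that nearly attain such a bound are constructed for special classes of maps, including expansive ones. Here we need Euclidean space, all maps of finite entropy, and a continuous initialization. Coding by a subshift cannot provide this, since a system of finite entropy need not be a factor of any subshift over a finite alphabet [12].

*Notation:* The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $x^{[i]}$ is the $i$th element of $x$. Throughout, $\Omega\subset\mathbb R^n$ is nonempty and compact, and $B(x,\rho):=\{y\in\Omega:\|y-x\|\le\rho\}$. For continuous $f:\Omega\to\Omega$ let $d_k(x,y):=\max_{0\le i<k}\|f^i(x)-f^i(y)\|$, and let $N(k,\varepsilon)$ be the largest number of points with pairwise $d_k$-distance greater than $\varepsilon$. The topological entropy is

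$$h(f):=\lim_{\varepsilon\to0}\limsup_{k\to\infty}\tfrac1k\log N(k,\varepsilon).$$

It satisfies $h(f^\nu)=\nu h(f)$, and $h(f)\le n\log L$ if $f$ has Lipschitz constant $L\ge1$ [10, Ch. 3].

## II. EXTENDED INVERSE OPTIMAL CONTROL

We consider the following infinite-horizon counterpart of [3, Problem 1].

**Problem 1** (Extended inverse optimal control problem). Given a continuous map $f:\Omega\to\Omega$ and $\delta\in(0,1]$, find an *order* $\hat n$, a closed convex set $\Gamma\subseteq\mathbb R^{\hat n}\times\mathbb R^{\hat n}$, a continuous and strictly convex cost $J:\Gamma\to[0,\infty)$, a continuous *lifting* $\phi:\Omega\to\mathbb R^{\hat n}$ and a matrix $T\in\mathbb R^{n\times\hat n}$ such that

(i) the value function $V$ in (1) is finite on a neighborhood of $\phi(\Omega)$;

(ii) for every $x\in\Omega$, problem (1) with $z=\phi(x)$ has a solution $(z_k(x))_{k\ge0}$, these solutions are bounded uniformly in $k$ and $x$, and
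$$f^k(x)=Tz_k(x)\qquad\forall k\ge0.$$

The solutions in (ii) are unique by strict convexity. Condition (i) is a constraint qualification that excludes models in which nothing is optimized. For example, if $\phi(x)=(x,|x|^2)$ and $\Gamma$ is the convex hull of the pairs $(\phi(x),\phi(f(x)))$, then only one trajectory is feasible from $\phi(x)$, and arbitrarily small changes of the initial state destroy feasibility.

Our main result is the following:

**Theorem 1** (Existence and least order of discounted models). *Let $f:\Omega\to\Omega$ be continuous and $\delta\in(0,1)$. Problem 1 has a solution if and only if $h(f)<\infty$. In that case the least order satisfies*

$$\frac{2h(f)}{\log(1/\delta)}\ \le\ \hat n_{\min}\ \le\ \frac{2h(f)}{\log(1/\delta)}+5n+3. \tag{2}$$

*The upper bound is achieved without constraints, i.e. with $\Gamma=\mathbb R^{\hat n}\times\mathbb R^{\hat n}$, and with $T=[I\ \ 0]$.*

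In particular, $(1-\delta)\,\hat n_{\min}\to2h(f)$ as $\delta\to1$. An additive term of order $n$ is unavoidable, because $\hat n\ge n$ whenever $\Omega$ has interior points. In contrast to [2], some continuous systems have no model of any order. An example is an interval map that has, for every $k$, an invariant subinterval with $k$ full branches.

The proof of Theorem 1 is completed in Section III. We begin with the lower bound, where the factor 2 comes from a packing argument familiar from convex geometry [13].

**Lemma 1** (Entropy bound). *If Problem 1 has a solution of order $\hat n$, then $h(f)\le\frac{\hat n}2\log(1/\delta)$.*

*Proof.* Fix $\varepsilon>0$. The pairs $(z_k(x),z_{k+1}(x))$ lie in a compact subset of $\Gamma$. Hence there is $c>0$ such that
$$\tfrac12J(\zeta)+\tfrac12J(\zeta')-J\big(\tfrac{\zeta+\zeta'}2\big)\ge c$$
for any two such pairs whose first components have images under $T$ at least $\varepsilon$ apart.

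The function $V$ is convex, so by (i) it has uniformly bounded subgradients on $\phi(\Omega)$. Suppose $d_k(x,x')>\varepsilon$, and let $\xi,\xi'$ be subgradients at $z=\phi(x)$ and $z'=\phi(x')$. Averaging the two optimal trajectories and using the subgradient inequalities gives

$$c\,\delta^k\le\tfrac12V(z)+\tfrac12V(z')-V\big(\tfrac{z+z'}2\big)\le\tfrac14(\xi-\xi')^\top(z-z'). \tag{3}$$

The right-hand side is at most $\frac1{16}|(z+\xi)-(z'+\xi')|^2$. A fixed ball in $\mathbb R^{\hat n}$ therefore contains $N(k,\varepsilon)$ points at mutual distance at least $4\sqrt{c\delta^k}$. Comparing volumes gives $N(k,\varepsilon)=O(\delta^{-k\hat n/2})$. $\square$

For the upper bound we use an intermediate object. A *$\lambda$-Lipschitz model of $f$ in dimension $D$* consists of a compact set $Y\subset\mathbb R^D$, a map $g:Y\to Y$ with Euclidean Lipschitz constant at most $\lambda$, and continuous maps $\pi:Y\to\Omega$ and $\iota:\Omega\to Y$ such that

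$$\pi\circ g=f\circ\pi,\qquad\pi\circ\iota=\mathrm{id}.$$

The next result adapts the argument of Mitra and Sorger [7] to an output map $\pi$ that is merely continuous.

**Lemma 2** (Convex costs for Lipschitz models). *Let $\delta\in(0,1)$. If $f$ has a $\lambda$-Lipschitz model in dimension $D$ with $\delta\lambda^2<1$, then Problem 1 has an unconstrained solution with $\hat n=n+D$ and $T=[I\ \ 0]$.*

*Proof.* For $y\in Y$ define
$$\zeta(y):=\big(\pi(y),y,\pi(g(y)),g(y)\big),\quad\gamma(y):=\big(0,y,0,-\delta g(y)\big),\quad v(y):=\tfrac12|y|^2-\tfrac\delta2|g(y)|^2.$$
With $c:=(1-\delta\lambda^2)/2$ we have

$$v(y')-v(y)-\gamma(y)^\top(\zeta(y')-\zeta(y))=\tfrac12|y'-y|^2-\tfrac\delta2|g(y')-g(y)|^2\ge c|y'-y|^2. \tag{4}$$

Let $R$ be the diameter of $\zeta(Y)$, and put
$$\mu(r):=\min\Big\{1,\ \inf\{c|y'-y|^2:|\zeta(y')-\zeta(y)|\ge r\}\Big\},\qquad\theta(r):=\frac1{(1+R)^2}\int_0^rs\,\mu(s)\,ds.$$
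The function $\mu$ is nondecreasing, equals 1 beyond $R$, and is positive for $r>0$ by uniform continuity. Hence $\theta$ is strictly increasing and strictly convex, grows quadratically, and satisfies $\theta\le\mu$ on $[0,R]$. Define

$$J(\zeta):=\max_{y\in Y}\ \Big[v(y)+\gamma(y)^\top(\zeta-\zeta(y))+\theta(|\zeta-\zeta(y)|)\Big]. \tag{5}$$

As an attained maximum of strictly convex functions, $J$ is strictly convex. It is finite, hence continuous, and it is bounded below. By (4), $J(\zeta(y))=v(y)$.

Let $\phi(x):=(x,\iota(x))$, $y_k:=g^k(\iota(x))$ and $z_k:=(f^k(x),y_k)$, so that $(z_k,z_{k+1})=\zeta(y_k)$. Consider any sequence $\tilde z_k=(\tilde x_k,y_k+e_k)$ with $\tilde z_0=z_0$. We bound its $k$th stage cost from below by choosing $y=y_k$ in (5). The linear terms $\delta^k(y_k^\top e_k-\delta y_{k+1}^\top e_{k+1})$ telescope, and we obtain

$$\sum_{k<K}\delta^k\big[J(\tilde z_k,\tilde z_{k+1})-J(z_k,z_{k+1})\big]\ge\delta^{K-1}\big[\theta(|e_K|)-\delta|y_K||e_K|\big]. \tag{6}$$

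The last bracket is bounded below independently of $K$, so $(z_k)$ is optimal. Adding a constant makes $J$ nonnegative. Constant sequences have finite cost, so $V$ is finite everywhere. $\square$

## III. LIPSCHITZ MODELS FOR SYSTEMS OF FINITE ENTROPY

In this section we prove the following converse to Kushnirenko's inequality:

**Theorem 2** (Lipschitz models of nearly minimal dimension). *Let $f:\Omega\to\Omega$ be continuous, let $\lambda>1$, and let $M$ be an integer with $M\log\lambda>h(f)$. Then $f$ has a $\lambda$-Lipschitz model in dimension $M+4n+2$.*

We will obtain it by applying the next result to a high iterate of $f$.

**Lemma 3** (Lipschitz models up to a constant factor). *Let $M\ge1$ be an integer, $q\ge M+n$ a power of two, and $F:\Omega\to\Omega$ continuous with $h(F)<M\log q$. Then $F$ has a $Cq$-Lipschitz model in dimension $M+4n+2$, where $C$ depends only on $M$ and $n$.*

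The model state will represent an infinite tape, with the digits at depth $p$ stored at a scale of order $\Lambda^{-p}$ and $\Lambda$ proportional to $q$. A map with Lipschitz constant of order $q$ can advance the tape by one position and overwrite a digit by a function of shallower digits. The tape describes the future trajectory, with a precision that increases with distance. Each part is recoded more coarsely as it approaches the present. To make the state depend continuously on the initial condition, every digit is multiplied by a weight that vanishes where the digit jumps.

Until Lemma 3 is proved, $d_k$ refers to $F$. We use the alphabet $\Sigma:=\mathbb F_q^M$, where $\mathbb F_q$ is the field with $q$ elements, and fix a dyadic rational $\beta<1$ with $h(F)<\beta\log|\Sigma|$.

### A. Robust codes for trajectory segments

Different digits of a codeword will be computed from slightly different states. We therefore need codes that tolerate this without loss of rate.

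**Lemma 4** (Robust block codes). *For every $\varepsilon>0$ and every sufficiently large power of two $m$, there are $\rho>0$ and a map $W:\Omega\to\Sigma^{\beta m}$ with the following property. If $d_m(x,y)>\varepsilon$, then some letter of $W$ is constant on $B(x,\rho)$, is constant on $B(y,\rho)$, and takes different values on these two sets.*

*Proof.* Choose $h'$ with $h(F)<h'<\beta\log|\Sigma|$. Put $n':=n2^n$ and $c_n:=2^{n'+1}(n'+1)$, and fix a power of two $R$ such that

$$h'/\log|\Sigma|+c_nh'/R<\beta. \tag{7}$$

Write $m=Rk$. For large $k$, we can partition $\Omega$ into $N\le e^{h'k}$ sets of $d_k$-diameter at most $\varepsilon/3$. Choose $\eta>0$ such that $\|x-y\|\le2\eta$ implies $d_m(x,y)\le\varepsilon/3$, and let $\rho:=\eta/(8R)$.

For $r=0,\dots,R-1$ consider the grid of half-open cubes with vertices in $\eta(\mathbb Z+r/R)^n$. Such diagonally shifted grids go back at least to Kolmogorov [14]. In each cube that meets $\Omega$ choose a point $\bar x\in\Omega$. For $x$ in that cube, let the *label* $v_r(x)$ be the index of the partition set containing $F^{rk}(\bar x)$. By the triangle inequality,

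$$y'\in B(y,\eta),\quad v_r(x)=v_r(y')\quad\Longrightarrow\quad d_k(F^{rk}(x),F^{rk}(y))\le\varepsilon. \tag{8}$$

Let $K_{r,v}$ be the set of $x$ such that $v_r(x)=v$ and $v_r$ is not constant on $B(x,\rho)$. Let $\mathcal N(y)$ be the set of pairs $(r,v)$ such that $K_{r,v}$ meets $B(y,2\rho)$. For such a pair, some coordinate of $y$ is within $3\rho$ of $\eta(\mathbb Z+r/R)$. Since $6\rho<\eta/R$, this happens for at most $n$ values of $r$. Also, $B(y,2\rho)$ meets at most $2^n$ cubes of each grid. Hence $|\mathcal N(y)|\le n'$.

We now use a superimposed code [15] on the $RN$ pairs $(r,v)$. There is a family of at most $c_n\log(RN)+1$ sets of pairs with the following property: for every pair $e$ and every set $\mathcal N\not\ni e$ of at most $n'$ pairs, some member contains $e$ and is disjoint from $\mathcal N$. Indeed, there are at most $(RN)^{n'+1}$ such requirements, and a uniformly random set meets each with probability at least $2^{-n'-1}$, so the union bound applies. For each member $\mathcal S$ define a *test bit*, which equals 1 at $x$ exactly when $B(x,\rho)$ meets some $K_e$ with $e\in\mathcal S$.

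Let $W(x)$ list the $R$ labels and the test bits, using one letter per bit. This takes at most
$$R\big(h'k/\log|\Sigma|+1\big)+c_n(h'k+\log R)+1$$
letters, which by (7) is at most $\beta m$ for large $k$. We pad with constant letters.

Suppose $d_m(x,y)>\varepsilon$, and choose $r$ with $d_k(F^{rk}(x),F^{rk}(y))>\varepsilon$. If $v_r$ is constant on both balls, then its two values differ by (8), and one of its letters is as required. Otherwise we may assume that $x\in K_e$ with $e=(r,v_r(x))$. By (8), $e\notin\mathcal N(y)$. The test bit of a member that contains $e$ and is disjoint from $\mathcal N(y)$ equals 1 on $B(x,\rho)$ and 0 on $B(y,\rho)$. $\square$

We apply Lemma 4 recursively to obtain data $(\varepsilon_j,m_j,\rho_j,W_j)$ for *layers* $j=1,2,\dots$, such that

$$\varepsilon_j\le1/j,\qquad\varepsilon_{j+1}\le\rho_j,\qquad m_{j+1}\ge\frac{16M}{1-\beta}\,m_j. \tag{9}$$

### B. Scheduling the codewords

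For $j\ge0$ and integer times $t\ge0$ define
$$P_j:=m_{j+3},\qquad H_j(t):=P_j\big(\lfloor t/P_j\rfloor+2\big),$$
so that $t+P_j<H_j(t)\le t+2P_j$.

The tape has integer positions and two tracks. At time $t$, position $l$ has *depth* $l-t$. For each $j\ge1$ and each multiple $\tau\ge0$ of $m_j$, each track has a *record* $(j,\tau)$. It will describe the trajectory segment of length $m_j$ with start time $\tau$.

- The *main record* $(j,\tau)$ is active at time $t$ when $H_{j-1}(t)\le\tau<H_j(t)$. It occupies $\beta m_j$ consecutive positions, beginning at
$$l_j(\tau):=\tau-2m_j-(1-\beta)(\tau\bmod P_{j-1}).$$
- The *output record* $(j,\tau)$ is active at time $t$ when $t-m_j<\tau<H_j(t)$. It occupies $M\beta m_j$ consecutive positions, beginning at
$$l'_j(\tau):=\tau+2P_j+M(\tau\bmod 8P_j).$$

The *parent* of either record is the main record $(j+1,\bar\tau)$, where $\bar\tau:=m_{j+1}\lfloor\tau/m_{j+1}\rfloor$. Each record is active during an interval of times, possibly empty.

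**Lemma 5** (Properties of the schedule).

*(a) Simultaneously active records on the same track occupy disjoint positions. Active main records of layer $j$ have depths greater than $P_{j-1}/2$. Active output records of layer $j$ have depths strictly between $P_j$ and $P_{j+1}$.*

*(b) If a record is active at time $t+1$ but not at time $t$, then its parent is active at time $t$. Each of its positions exceeds each position of the parent by at least 3.*

*(c) Let $t\equiv t'\pmod{2^{p+5}}$, and let the record $(j,\tau)$ be active and occupy depth $p$ at time $t+1$. Then the record $(j,\tau+t'-t)$ on the same track is active and occupies the same depths at time $t'+1$. Either both records were active one step earlier or neither was. In the latter case, the start times and positions of their parents also differ by $t'-t$.*

*Proof.* (a) Since $l_j(\tau+m_j)\ge l_j(\tau)+\beta m_j$, the main records of one layer are disjoint and ordered by $\tau$. The first active one begins at
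$$H_{j-1}(t)-2m_j>t+P_{j-1}/2.$$
The last active one ends before
$$H_j(t)-2m_j-(1-\beta)P_{j-1}\le H_j(t)-2m_{j+1},$$
and the right-hand side is where layer $j+1$ begins.

Active output records of layer $j$ have depths above $2P_j-m_j>P_j$ and below $(4+8M)P_j<P_{j+1}$. If two of them have start times $\tau<\tau'$, then $m_j\le\tau'-\tau<3P_j$. The difference $l'_j(\tau')-l'_j(\tau)$ is either $(M+1)(\tau'-\tau)\ge Mm_j$, or this number minus $8MP_j$, which is at most $-2MP_j$. In both cases the records are disjoint.

(b) The hypothesis forces $H_j(t)\le\tau<H_j(t+1)$. Since $m_{j+1}$ divides $H_j(t)$, we get $H_j(t)\le\bar\tau<H_{j+1}(t)$, so the parent is active at time $t$. Put $l^*:=\bar\tau-(1-\beta)(\bar\tau\bmod P_j)$. The parent ends before $l^*-m_{j+1}$, whereas
$$l'_j(\tau)\ge l_j(\tau)\ge l_j(\bar\tau)\ge l^*-2m_j.$$
By (9), $m_{j+1}-2m_j\ge3$.

(c) If $p\ge P_j/4$, then the power of two $8P_j\le2^{p+5}$ divides $t'-t$. A shift by $t'-t$ then preserves the positions and activity conditions of layer $j$ relative to the current time. It does the same for the start times and positions of the parents, which proves the claim.

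If $p<P_j/4$, then by (a) the record is a main record and $P_{j-1}<2p$. Thus $P_{j-1}$ divides $t'-t$, and the shift preserves the depths and the lower activity condition. Moreover $\tau<H_j(t)$, since otherwise
$$l_j(\tau)\ge H_j(t)-2m_j>t+1+p.$$
The same argument applies at $t'$. Both records are therefore active at the stated times and one step earlier. $\square$

### C. Writing the digits

Put $b:=M+2n+2$. Each position has *channels* $a=1,\dots,b-1$, of which $M+n$ belong to the main track and $n+1$ to the output track. A pair $(l,a)$ is a *cell*. It holds a digit from $\{0,\dots,q-1\}$, which we identify with $\mathbb F_q$ as a set.

On the main track a letter of $\Sigma$ fills one position by Reed–Solomon encoding [16]. We regard it as a polynomial of degree less than $M$ and list its values at $M+n$ fixed distinct points. On the output track a letter fills $M$ positions, each of its entries being repeated in all $n+1$ channels. On either track, the encodings of two different letters differ, at some position, in at least $n+1$ channels.

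Encoding $W_j(y)$ in this way gives the *nominal digits* of $y$ in a record of layer $j$. We call a digit *correct for $y$* if it is the nominal digit, in the same cell, of some point of $B(y,\rho_j)$. This point may vary from cell to cell. Lemma 4 gives the following decoding property.

> **(D)** Let digits be given in a record of layer $j$, with at most $n$ cells omitted at each position. If they are correct for both $y$ and $y'$, then $d_{m_j}(y,y')\le\varepsilon_j$.

Indeed, otherwise some letter takes distinct constant values on the two balls. No digit is then correct for both points in $n+1$ cells of one position, and one of these cells has not been omitted.

Next we define the weights. Let $\mathbb T^n:=(\mathbb R/\mathbb Z)^n$, with the distance $\|s-s'\|$ induced by the maximum norm, and put
$$\chi_a(s):=\min_i\operatorname{dist}\Big(s^{[i]},\ \frac a{b-1}+\mathbb Z\Big)\in[0,\tfrac12].$$
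These functions are 1-Lipschitz. Modulo 1, the points $a/(b-1)$ are fixed by multiplication by $b$ and are more than $1/b$ apart. Consequently:

- **(W1)** $\chi_a(bs)\le b\,\chi_a(s)$.
- **(W2)** For each $s$, we have $\chi_a(s)\ge1/(2b)$ for all but at most $n$ channels $a$.
- **(W3)** For integers $e\ge1$, the components of $\{s:\chi_a(b^es)>0\}$ are open cubes of side $b^{-e}$. If $\chi_a(b^es)>b^e\|s-s'\|$, then $s$ and $s'$ lie in the same cube.

Allowing digits to change where an auxiliary coordinate takes special values is an idea from Laakso's construction of metric spaces [17].

To define this auxiliary coordinate, choose $\eta_l>0$ for every position $l\ge0$ such that

$$\|x-x'\|\le\eta_l\ \Longrightarrow\ \|F^\tau(x)-F^\tau(x')\|\le\rho_j \tag{10}$$

for each of the at most two records $(j,\tau)$ that are active at time 0 and occupy $l$. Define
$$\psi(r):=2\sum_{l\ge0}b^{-l}\cos(2\pi r/\eta_l),\qquad\sigma(x):=\big(\psi(x^{[1]}),\dots,\psi(x^{[n]})\big)\in\mathbb T^n.$$
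Here we decrease the $\eta_l$ recursively so that the sum of the terms of index less than $l$ varies by at most $b^{-l}$ on intervals of length $\eta_l$. On any closed interval of that length, $b^l\psi$ then varies by at least $4-1-4/(b-1)>1$, so it takes every value modulo 1. The components of

$$\{x\in\mathbb R^n:\chi_a(b^l\sigma(x))>0\} \tag{11}$$

are therefore open boxes with sides at most $\eta_l$.

For each initial state $x\in\Omega$ we now fill every record $(j,\tau)$ that is ever active with digits that are correct for $F^\tau(x)$. We proceed by induction on the first time of activity, and a record keeps its digits while it is active. Consider a cell $(l,a)$. If $\chi_a(b^l\sigma(x))=0$, we write the nominal digit of $F^\tau(x)$. Otherwise we use one of two rules.

*Rule 1: the record is active at time 0.* In each box of (11) that meets $\Omega$, fix a point $\bar x\in\Omega$. For $x$ in that box, write the nominal digit of $F^\tau(\bar x)$. It is correct by (10).

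*Rule 2: the record becomes active later.* Let its parent begin at position $\bar l$. Let $Q$ be the cube of $\{s:\chi_a(b^{l-\bar l}s)>0\}$ that contains $b^{\bar l}\sigma(x)$. Call a cell $(l',a')$ of the parent *visible* if
$$\chi_{a'}(b^{l'-\bar l}s)\ge\frac1{4b}\qquad\forall s\in Q.$$
By Lemma 5(b), the left-hand side varies by at most $b^{-3}\le1/(4b)$ on $Q$. By (W2), at most $n$ cells at each position are invisible.

Select $y\in\Omega$ for which the visible digits of the parent are correct. Such a point exists, since $F^{\bar\tau}(x)$ is one. We make this selection once and for all, as a function only of the layer, of the visible cells counted from $\bar l$, and of their digits. Then write the nominal digit of $F^{\tau-\bar\tau}(y)$. By (D) and (9),
$$\|F^{\tau-\bar\tau}(y)-F^\tau(x)\|\le\varepsilon_{j+1}\le\rho_j,$$
so this digit is correct for $F^\tau(x)$.

### D. Embedding the tape in Euclidean space

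We sum the weighted digits over all scales, as in Assouad's embedding [18].

*Proof of Lemma 3.* Given $(t,x)$, let $s:=b^t\sigma(x)$. For $p\ge0$, let $w_{p,a}$ be the digit in cell $(t+p,a)$ of the record active there at time $t$, or 0 if there is none. With $\Lambda:=4bq$, define
$$E^{[a]}:=\sum_{p\ge0}\Lambda^{-p}\chi_a(b^ps)\,w_{p,a}.$$
For $t=\sum_it_i2^i$ in binary, let $\omega(t):=\sum_it_i4^{-i}$. If $2^i$ is the largest power of two dividing $t-t'\ne0$, then

$$\tfrac23\,4^{-i}\le|\omega(t)-\omega(t')|\le\tfrac43\,4^{-i}. \tag{12}$$

The model state, with sine and cosine taken elementwise, is
$$\Phi_t(x):=\big(E,\ q\cos2\pi s,\ q\sin2\pi s,\ q\,\omega(t)\big)\in\mathbb R^{M+4n+2}.$$
These vectors are uniformly bounded.

*Step 1: distances.* Let primes refer to a second pair $(t',x')$, and put
$$\Delta_w:=\sup_{p,a}\Lambda^{-p}\chi_a(b^ps)\,|w_{p,a}-w'_{p,a}|,\qquad\Delta:=\Delta_w+q\|s-s'\|+q|\omega(t)-\omega(t')|.$$
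With $A_p:=\Lambda^{-p}\chi_a(b^ps)$ we have
$$E^{[a]}-E'^{[a]}=\sum_pA_p(w_{p,a}-w'_{p,a})+\sum_p\Lambda^{-p}\big(\chi_a(b^ps)-\chi_a(b^ps')\big)w'_{p,a}.$$
The second sum has modulus at most $2q\|s-s'\|$. By (W1), $A_{p+1}\le A_p/(4q)$. If the first nonzero term of the first sum has index $p$, its modulus is at least $A_p$, while the moduli of all later terms add up to at most $A_p/3$. Hence
$$\tfrac23\Delta_w-2q\|s-s'\|\le\|E-E'\|\le\tfrac43\Delta_w+2q\|s-s'\|.$$
It follows that $|\Phi_t(x)-\Phi_{t'}(x')|$ and $\Delta$ are comparable, with constants that depend only on $M$ and $n$.

*Step 2: one time step.* Replace $(t,t')$ by $(t+1,t'+1)$. The second term of $\Delta$ grows by a factor of at most $b$. By (12), the third grows by a factor of at most 2. The first is the supremum of the quantities
$$\Theta:=\Lambda^{-p}\chi_a(b^{p+1}s)\,|w^+_{p,a}-w'^+_{p,a}|\le q\,\Lambda^{-p}\chi_a(b^{p+1}s),$$
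where $+$ marks the digits at the new times. Suppose $\Theta>0$.

If $t\not\equiv t'\pmod{2^{p+5}}$, then (12) gives $\Theta\le q4^{-p}\le4^5\Delta$. Otherwise, by Lemma 5(c), the two cells belong to corresponding records, and there are three cases.

1. Both records were already active. Then $w^+_{p,a}=w_{p+1,a}$ and $w'^+_{p,a}=w'_{p+1,a}$, so $\Theta\le\Lambda\Delta_w$.
2. Both records are new and $\chi_a(b^{p+1}s)\le b^{p+1}\|s-s'\|$. Then $\Theta\le bq\|s-s'\|\le b\Delta$.
3. Both records are new and $\chi_a(b^{p+1}s)>b^{p+1}\|s-s'\|$. At times $t$ and $t'$ their parents begin at a common depth $\bar p$. By (W3) with $e=p+1-\bar p$, the points $b^{\bar p}s$ and $b^{\bar p}s'$ lie in the same cube $Q$. Thus Rule 2 uses the same visible cells and the same offsets in both instances. As its results differ, the parents differ in a visible cell, whose depth is at most $p$ by Lemma 5(b). Hence $\Delta_w\ge\Lambda^{-p}/(4b)$, and $\Theta\le q\Lambda^{-p}\le\Lambda\Delta_w$.

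Together with Step 1, this gives a constant $C=C(M,n)$ with

$$|\Phi_{t+1}(x)-\Phi_{t'+1}(x')|\le Cq\,|\Phi_t(x)-\Phi_{t'}(x')|. \tag{13}$$

*Step 3: the output.* Fix $j$. If $\Delta$ is below a threshold independent of $(t,x,t',x')$, then $t\equiv t'\pmod{8P_j}$ and $\Delta_w<\Lambda^{-P_{j+1}}/(2b)$. Let $\tau:=m_j\lfloor t/m_j\rfloor$ and $\tau':=\tau+t'-t$.

The output records $(j,\tau)$ and $(j,\tau')$ are active at times $t$ and $t'$, respectively. They occupy the same depths, all less than $P_{j+1}$. Their digits therefore agree wherever $\chi_a(b^ps)\ge1/(2b)$. By (W2) and (D), $d_{m_j}(F^\tau(x),F^{\tau'}(x'))\le\varepsilon_j$, and so
$$\|F^t(x)-F^{t'}(x')\|\le1/j.$$
Thus the assignment $\Phi_t(x)\mapsto F^t(x)$ is well defined and uniformly continuous.

*Step 4: the model.* Let $Y$ be the closure of the set of all $\Phi_t(x)$. By (13), the assignment $\Phi_t(x)\mapsto\Phi_{t+1}(x)$ is well defined and extends to a $Cq$-Lipschitz map $g:Y\to Y$. The map from Step 3 extends to a continuous $\pi:Y\to\Omega$, and $\pi\circ g=F\circ\pi$.

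Finally, let $\iota:=\Phi_0$, so that $\pi\circ\iota=\mathrm{id}$. By Rule 1, each digit at time 0 is bounded and is locally constant wherever its weight is positive. Each term of $E$ is therefore continuous in $x$. The series converge uniformly, so $\iota$ is continuous. $\square$

*Proof of Theorem 2.* Choose $\lambda_0\in(1,\lambda)$ with $M\log\lambda_0>h(f)$. For an integer $\nu\ge3$, let $q$ be the power of two in $[\lambda_0^\nu,2\lambda_0^\nu)$. For large $\nu$, Lemma 3 applies to $F=f^\nu$ and $Cq\le\lambda^\nu$. This gives a $\lambda^\nu$-Lipschitz model $(Y,g,\pi,\iota)$ of $f^\nu$.

We spread its expansion over $\nu$ steps. Let $c_0,\dots,c_{\nu-1}$ be the consecutive vertices of a large regular polygon in a plane of $\mathbb R^{M+4n+2}$, and let $Y'$ be the union of the disjoint sets $\lambda^rY+c_r$. Define
$$g'(\lambda^ry+c_r):=\begin{cases}\lambda^{r+1}y+c_{r+1},&r<\nu-1,\\ g(y)+c_0,&r=\nu-1.\end{cases}$$
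On each piece, $g'$ is $\lambda$-Lipschitz. For points in different pieces, the factor by which $g'$ changes distances tends uniformly to 1 as the polygon grows. Hence $g'$ is $\lambda$-Lipschitz for a large enough polygon. The maps $\pi'(\lambda^ry+c_r):=f^r(\pi(y))$ and $\iota':=\iota+c_0$ complete the model. $\square$

*Proof of Theorem 1.* Lemma 1 gives necessity and the lower bound. If $h(f)<\infty$, put $M:=\lfloor2h(f)/\log(1/\delta)\rfloor+1$ and choose $\lambda$ with $e^{h(f)/M}<\lambda<\delta^{-1/2}$. Theorem 2 and Lemma 2 give an unconstrained solution of order $M+5n+2$. $\square$

Note that the roughness of the lifting cannot be avoided. If $\phi$ is Hölder continuous with exponent $\alpha$, then (3) shows that points with $d_k(x,x')>\varepsilon$ are at least a constant times $\delta^{k/\alpha}$ apart. Hence $\alpha h(f)\le n\log(1/\delta)$, and for a system of positive entropy $\alpha$ must tend to zero as $\delta\to1$.

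## IV. INFINITE-HORIZON MODELS FOR HYBRID SYSTEMS

### A. Obtaining a convex model of a piecewise affine system

Consider the piecewise affine (PWA) dynamics

$$x^+=A_ix+c_i\quad\text{for }x\in\Omega_i,\qquad i=1,\dots,n_r, \tag{14}$$

with compact polytopes $\Omega_i\subset\mathbb R^n$, and let $L:=\max\{1,\|A_1\|,\dots,\|A_{n_r}\|\}$. If (14) defines a continuous self-map of a convex polytope, its entropy is at most $n\log L$. Theorem 1 then gives, for every $\delta\in(0,1)$, a model of order at most
$$\frac{2n\log L}{\log(1/\delta)}+5n+3,$$
regardless of the number of regions.

Discontinuous and switched systems are also covered if the lifting may depend on the mode sequence. Allow the regions to overlap and the local maps to disagree. An *execution* is a sequence $(x_0,i_0,i_1,\dots)$ whose states $x_{k+1}=A_{i_k}x_k+c_{i_k}$ satisfy $x_k\in\Omega_{i_k}$ for all $k\ge0$.

**Corollary 1** (Convex models for general PWA systems). *Suppose (14) has an execution, and let $\delta\in(0,1)$. There is an unconstrained, strictly convex problem (1) of order at most*
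$$\frac{2(\log n_r+n\log L)}{\log(1/\delta)}+5n+8$$
*such that the states of every execution are the first $n$ coordinates of an optimal trajectory. The initial state of that trajectory depends continuously on the execution, in the product topology.*

*Proof.* The executions form a compact set, which embeds in $\mathbb R^{n+1}$ by
$$(x_0,i_0,i_1,\dots)\mapsto\Big(x_0,\ \sum_ki_k(2n_r)^{-k}\Big).$$
The time shift is a continuous self-map of this set. To determine its first $k$ iterates to a fixed accuracy, it suffices to know $k+O(1)$ modes and to know $x_0$ to within a constant times $L^{-k}$. Its entropy is therefore at most $\log n_r+n\log L$. Apply Theorem 1 in dimension $n+1$. $\square$

### B. Optimality of a given control law

Let $x^+=Ax+Bu$ be a linear plant with $B$ of full column rank. Let $\kappa$ be a continuous control law whose closed loop $f(x)=Ax+B\kappa(x)$ maps $\Omega$ into itself and has finite entropy. For $\delta\in(0,1)$, take $J$ and $\phi$ from Theorem 1, add auxiliary states with dynamics $y^+=v$, and use the stage cost
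$$(x,y,u,v)\mapsto J\big((x,y),(Ax+Bu,v)\big).$$
This cost is strictly convex. The unconstrained minimizer of (1) obeys the plant dynamics, so it remains optimal. Hence $u_k=\kappa(x_k)$ is the unique optimal input from the initial state $\phi(x_0)$.

Kalman's setting has no discounting. In that case Problem 1 has a simpler answer.

**Proposition 1** (Undiscounted models). *Let $f:\Omega\to\Omega$ be continuous. Problem 1 with $\delta=1$ has a solution if and only if $f^k$ converges uniformly on $\Omega$ to a constant $\bar x$. In that case there is an unconstrained solution of order $2n+1$.*

*Proof.* Given a solution, the stage costs along each trajectory in (ii) tend to zero. These trajectories are bounded and $J$ has at most one zero, so they all converge to the same point. Thus $f^k$ converges pointwise to a constant. By (3) with $\delta=1$ and the continuity of $\phi$, the maps $f^k$ are equicontinuous. The convergence is therefore uniform.

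Conversely, let $Y:=\{2^{-k}(x,1):x\in\Omega,\ k\ge0\}\cup\{0\}$, with
$$g(y):=y/2,\qquad\iota(x):=(x,1),\qquad\pi(2^{-k}(x,1)):=f^k(x),\qquad\pi(0):=\bar x.$$
Uniform convergence makes this a $\frac12$-Lipschitz model in dimension $n+1$. Define $J$ by (5) with $\delta=1$. The choice $y=0$ shows that $J\ge0$. Since $J(\zeta(0))=0$, jumping to $(\bar x,0)$ and staying there has finite cost from any state. Finally, $y_K\to0$, so the right-hand side of (6) has nonnegative lower limit. This proves optimality. $\square$

### C. Systems with inputs

The optimal control problems in [3] keep the inputs as parameters of a lower-level problem. For Lipschitz systems, including continuous PWA systems on convex polytopes, this is possible over the whole horizon at any $\delta<1$. We do not obtain a sharp order in this setting.

**Proposition 2** (Lipschitz control systems). *Let $U\subset\mathbb R^m$ be compact, let $\delta\in(0,1)$, and let $f:\Omega\times U\to\Omega$ be continuous and $L$-Lipschitz in $x$ for each $u$. There are a continuous lifting $\phi(x)=(x,\iota(x))$ and a continuous cost $J(z,z^+,u)\ge0$, strictly convex in $(z,z^+)$, with the following property. For every trajectory $x_{k+1}=f(x_k,u_k)$, the sequence $z_k=\phi(x_k)$ is the unique minimizer of $\sum_k\delta^kJ(z_k,z_{k+1},u_k)$ subject to $z_0=\phi(x_0)$.*

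*Proof.* By [19, Thm. 1.2], for $\alpha\in(0,1)$ and $\varepsilon\in(0,\frac14)$ there is $D=D(n,\alpha,\varepsilon)$ such that every finite subset of $\mathbb R^n$ has a map $\iota$ into $\mathbb R^D$ with
$$|x-x'|^\alpha\le|\iota(x)-\iota(x')|\le(1+\varepsilon)|x-x'|^\alpha.$$
A diagonal argument on a countable dense subset gives such a map on $\Omega$. Choose the parameters so that $\lambda:=(1+\varepsilon)L^\alpha$ satisfies $\delta\lambda^2<1$. Each map $g_u:=\iota\circ f(\cdot,u)\circ\iota^{-1}$ is then $\lambda$-Lipschitz on $Y:=\iota(\Omega)$.

Define $J(\cdot,\cdot,u)$ by (5), with $g=g_u$ and $\pi=\iota^{-1}$. Take the infimum in $\mu$ also over $u\in U$, and let $R$ be the largest of the diameters. By compactness, $\mu$ is still positive, and $J$ is continuous and bounded below. The linear terms in (6) involve only $y_k=\iota(x_k)$, so they telescope for every input sequence. The proof now ends as in Lemma 2. $\square$

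## V. CONCLUSION AND OUTLOOK

The view of dynamics as an optimizing process extends from single time steps to entire trajectories, and topological entropy marks its limit. In the sense of Problem 1, a continuous system on a compact set has a strictly convex discounted model exactly when its entropy is finite. It then has one for every $\delta\in(0,1)$, and as $\delta\to1$ the number of states required per unit of the effective horizon $1/(1-\delta)$ tends to $2h(f)$.

These are existence results, and the construction is not intended for numerical use. We do not know the least order for systems with inputs. We also do not know whether (2) can be achieved, for all continuous maps of finite entropy, by a lifting that satisfies $z_k=\phi(x_k)$ at all times.
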